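# Uniform-in-time propagation of chaos for the mean-field Langevin dynamics without isoperimetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform-in-time comparisons between a two-layer network trained by noisy gradient flow and its infinite-width limit are usually derived from a logarithmic Sobolev inequality or another rate of relaxation. We show that no such rate is needed. Suppose that the neurons are bounded, the loss is smooth and convex, and the initial density is within constant factors of the prior defined by the regularizer. Then, at every time, the relative entropy between the $N$ neurons and $N$ independent copies of the limit is at most $N^{1/2+o(1)}$. The squared error of the network output is therefore at most $N^{-1/2+o(1)}$. The bound depends only on the ratio of the loss derivatives to the temperature and on the initial density ratio. It is the same for every smooth regularizer with a normalizable prior, and it does not involve the dimension, the sample size or the Lipschitz constant of the neurons. We also show that convexity of the loss cannot be dropped.

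## 1 INTRODUCTION

**Mean-field neural networks.** A two-layer network in the mean-field scaling is an average $f_{\boldsymbol X}(z)=\frac1N\sum_{i=1}^Nh_z(x_i)$ of $N$ neurons. As $N\to\infty$, noisy gradient flow on its parameters converges to the mean-field Langevin dynamics, which minimizes a convex free energy (Mei et al., 2018; Hu et al., 2019). To use this limit for a finite network, one needs an approximation that remains valid throughout training.

**The role of isoperimetry.** Suzuki, Nitanda and Wu (2023) obtained such an approximation, with squared error $O(1/N)$, without assuming that the interaction is weak. They use a super-quadratic regularizer to prove a logarithmic Sobolev inequality (LSI) along the trajectory. The LSI makes past errors decay exponentially. Later results cover other regularizers, but their constants also depend on a relaxation rate (Appendix A).

These bounds degenerate when relaxation is slow, as it is for high barriers, heavy tails or weak regularization. It is thus unclear whether a finite network follows its limit only because both soon reach equilibrium. Could a sufficiently rugged landscape separate them, however large the width?

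### 1.1 OUR CONTRIBUTIONS

For a convex loss and an initialization comparable to the prior, it cannot.

**Theorem** (informal). *Fix the temperature. Assume bounded neurons, a smooth convex loss, and an initial density within constant factors of the prior. Then*
$$\mathbb E\big[(f_{\boldsymbol X_t}(z)-f_{\mu_t}(z))^2\big]\le N^{-1/2+o(1)},$$
*uniformly over time, the regularizer, the dimension and the training set.*

- To our knowledge, this is the first uniform-in-time bound for these dynamics that involves no relaxation rate. The class of models has no common mixing time, so the bound cannot be obtained by joining a finite-time estimate to an ergodic one.
- The formal result (Theorem 2) bounds the relative entropy of all $N$ neurons. Every smooth loss that is not convex on the range of the network admits a counterexample (Proposition 2).
- The infinite-width predictions travel a bounded total distance, and the density stays within constant factors of the prior forever (Theorem 1). For our initializations, an LSI for the prior thus holds along the whole trajectory, with no growth condition on the regularizer.

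The rate is weaker than the $O(1/N)$ that is available when constants may depend on the landscape. We do not claim that it is optimal.

## 2 PRELIMINARIES

Let $(z_j,y_j)_{j\le n}$ be the data. Write $h_j=h_{z_j}$, $h=(h_j)_{j\le n}:\mathbb R^d\to\mathbb R^n$ and $\ell_j=\ell(\cdot,y_j)$, normalized by $\ell_j(0)=0$. We equip $\mathbb R^n$ with the inner product $a\cdot b=\frac1n\sum_ja_jb_j$. For a regularizer $r$ and a temperature $\lambda>0$, define the rescaled risk and the *prior* by
$$R(f)=\frac1{\lambda n}\sum_{j=1}^n\ell_j(f_j),\qquad \nu(\mathrm dx)\propto e^{-r(x)/\lambda}\mathrm dx.$$
The gradient and Hessian of $R$ for this inner product are $R'$ and $R''$.

For a measure $m$ with positive density, put $m(g)=\int g\,\mathrm dm$, $\operatorname{div}_mV=m^{-1}\operatorname{div}(mV)$ and $\Delta_m=\operatorname{div}_m\nabla$. Gradients of Hilbert-valued functions carry the Hilbert–Schmidt norm. A dot denotes $\partial_t$, and $\|\cdot\|$ is the norm of $L^2(\nu)$.

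## 3 MEAN-FIELD LANGEVIN DYNAMICS

**Continuous dynamics.** We rescale time by $\lambda$, which does not affect statements that are uniform in time. The mean-field dynamics is
$$\mathrm dX_t=-\nabla\big(R'(f_t)\cdot h+r/\lambda\big)(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad \mu_t=\operatorname{Law}(X_t),\quad f_t=\mu_t(h).\tag{1}$$
Define
$$u_t=R'(f_t),\quad U_t=R(f_t)+u_t\cdot(h-f_t),\quad \tilde\mu_t=e^{-U_t}\nu,\quad w_t=\frac{\mathrm d\mu_t}{\mathrm d\tilde\mu_t},\quad \varphi_t=\log w_t.$$
Up to normalization, $\tilde\mu_t$ is the proximal Gibbs measure. With $s=\partial_t\log\mu_t$, the Fokker–Planck equation reads
$$s=\Delta_{\mu}\varphi=\frac{\Delta_{\tilde\mu}w}{w},\qquad \dot\varphi=s+\dot U,\qquad \dot U=\dot u\cdot(h-f).\tag{2}$$

**Particle discretization.** The finite network consists of $N$ copies of (1) with independent noises and initial law $\mu_0^{\otimes N}$. In each copy, $f_t$ is replaced by $f^N=\mu^N(h)$, where $\mu^N=\frac1N\sum_i\delta_{x_i}$. Let $P_t^N$ be the joint law. This process is reversible for the finite measure
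$$\pi_N=e^{-NR(f^N)}\nu^{\otimes N},$$
so densities with respect to $\pi_N$ solve $\dot G=\Delta_{\pi_N}G$. We set
$$\eta=\mu^N-\mu_t,\quad \xi=\eta(h),\quad \zeta=R'(f^N)-u_t,\quad D=R(f^N)-R(f_t)-u_t\cdot\xi.$$
For a one-particle function $g$, we abbreviate $\sum_ig(x_i)$ to $\sum g$. Directly from the definitions,
$$e^{\sum\varphi_t}\,\pi_N=e^{-ND}\mu_t^{\otimes N}.\tag{3}$$

## 4 MAIN ASSUMPTIONS AND REGULARITY OF THE LIMIT

**Assumption 1.** *The functions $\ell_j,h_j,r$ are smooth, and for some $B\ge1$:*

1. ***Loss:*** *$\ell_j$ is convex, $|\ell_j'(0)|\le\lambda B$, and $\ell_j'',|\ell_j'''|\le\lambda B$ on $\mathbb R$.*
2. ***Neurons:*** *$|h_j|\le1$, and $\nabla h_j$ is bounded, by an arbitrary constant.*
3. ***Regularizer:*** *$e^{-r/\lambda}$ is integrable.*
4. ***Initialization:*** *$e^{-B}\le\mathrm d\mu_0/\mathrm d\nu\le e^B$.*

The squared and logistic losses with bounded labels satisfy the first condition. The last holds for $\mu_0=\nu$, for example for a Gaussian initialization matched to the weight decay. The prior need not satisfy even a Poincaré inequality.

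Unless stated otherwise, the positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, **depend only on $B$**. Since $0\preceq R''\preceq B$,
$$0\le D\le\zeta\cdot\xi,\qquad |\zeta|^2\le2BD,\qquad|\zeta|\le B|\xi|.\tag{4}$$

**Theorem 1** (Finite length and density bounds). *Under Assumption 1, the path $t\mapsto f_t$ has total variation at most $C$ on $[0,\infty)$, and $C^{-1}\nu\le\mu_t\le C\nu$ for all $t\ge0$.*

The proof is in Appendix B.1. By the Holley–Stroock perturbation principle, if $\nu$ satisfies an LSI, then so does every $\mu_t$, with a constant that is worse by a factor depending only on $B$.

## 5 GUARANTEE FOR FINITE-WIDTH NEURAL NETWORKS

**Theorem 2** (Uniform propagation of chaos). *Under Assumption 1, for all $N\ge1$,*
$$\sup_{t\ge0}\ \mathrm{KL}\big(P_t^N\,\|\,\mu_t^{\otimes N}\big)\le C\sqrt N\,e^{C\sqrt{\log N}},$$
*where $C$ depends only on $B$.*

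By Lemma 10, it suffices to prove both theorems on a torus with smooth data, and we work there from now on. Let $I(t)=\mu_t(|\nabla\varphi_t|^2)$. The free energy $R(f_t)+\mathrm{KL}(\mu_t\|\nu)$ has derivative $-I$, so
$$\int_0^\infty I\,\mathrm dt\lesssim1.\tag{5}$$

Fix $T>0$ and put $t_0=Te^{-C_0N}$, where $C_0$ is an integer chosen below. Let $P'_t$, for $t\ge t_0$, be the law of the particle system started from $\mu_{t_0}^{\otimes N}$ at time $t_0$. We write
$$P_T^N-\mu_T^{\otimes N}=\underbrace{P_T^N-P_T'}_{\text{(I), remote past}}+\underbrace{P_T'-\mu_T^{\otimes N}}_{\text{(II), last }C_0N\text{ time scales}}.$$

### 5.1 BOUNDING THE REMOTE PAST (I)

**Lemma 1.** *One can choose $C_0=C_0(B)$ so that $\|P_T^N-P_T'\|_{\rm TV}\le e^{-N}$.*

*Proof.* Let $|O|\le1$ and $O_t=e^{t\Delta_{\pi_N}}O$. By the spectral theorem, $\sqrt t\,\nabla O_t$ and $t\Delta_{\pi_N}O_t$ have norm at most $e^{CN}$ in $L^2(\pi_N)$. By Theorem 1, $\mu_t^{\otimes N}\le e^{CN}\pi_N$. Now
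$$(P_T^N-P_T')(O)=\mu_0^{\otimes N}(O_T-O_{T-t_0})+\int_0^{t_0}\mu_t^{\otimes N}\Big(\sum_i\nabla\varphi_t(x_i)\cdot\nabla_iO_{T-t_0}\Big)\mathrm dt.$$
Cauchy–Schwarz and (5) bound this by $e^{CN}\sqrt{t_0/T}$, with $C$ independent of $C_0$. ∎

### 5.2 BOUNDING THE REMAINING TIME SCALES (II)

We control the density $G_t=\mathrm dP_t'/\mathrm d\pi_N$ together with a family of slowly varying statistics. Introduce the Markov operators
$$K_{t,\theta}=(1-\theta t\Delta_{\tilde\mu_t})^{-1},\qquad K_t=K_{t,1}.$$
For $0\le m\le C_0N^2$, let $t_m=t_0e^{m/N}$ and $k_m=K_{t_m,N^3}h$. Thus $k_m$ is the part of $h$ that relaxes much later than $t_m$. By Lemma 8(b), (2) and (5),
$$|k_m|\le1,\qquad t_m\|\nabla k_m\|^2\lesssim N^{-3},\qquad|\mu_t(k_m)-\mu_0(k_m)|\lesssim N^{-3/2}\quad(t\le t_m).\tag{6}$$
For a constant $c_0\in(0,1]$, set
$$\Pi_t^0=\max_{m:\,t_m\ge t}\Big|\sum k_m-N\mu_0(k_m)\Big|,\qquad \mathsf p(t,\delta)=P_t'\Big(\log G_t>N\delta+\sum\varphi_t-c_0\Pi_t^0\Big).$$
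Write $L=\sqrt{\log N}$ and $\delta_0=N^{-1/2}\log N$.

**Proposition 1.** *There are $c_0\in(0,1]$ and $C_*\ge1$, depending only on $B$, with the following property. For $N\ge C$, the interval $[t_0,T]$ can be divided into at most $CL$ intervals $[a,b]$ such that, on each of them,*
$$\mathsf p(b,\delta)\le2\,\mathsf p(a,\delta/C_*)+e^{-cN\delta}\qquad\text{for all }\delta\in[\delta_0,N^{-1/4}].$$

Appendix C proves this by constructing an approximate supersolution of the $N$-particle equation. The obstacle is that the usual Grönwall coefficient is of order $\|s_t\|$, whereas dissipation bounds only $\int t\|s_t\|^2\mathrm dt$. Three observations overcome it.

- By convexity, $\zeta$ is small whenever the slow statistics are, up to a cost in Dirichlet energy.
- When $\zeta$ is small, integration by parts turns the interaction error into a density that is integrable in time.
- The few neurons that would collect too much of this density can be switched off in the supersolution at a small cost.

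### 5.3 COMBINING THE ESTIMATES

*Proof of Theorem 2.* The maximum principle and Theorem 1 give
$$P_T^N\le e^{CN}\mu_T^{\otimes N}.\tag{7}$$
We may therefore assume that $N$ is large.

By (3), $\log G_{t_0}=\sum\varphi_{t_0}+ND$. Apply Lemma 9(a), with parameter $c\delta_0^2$, to $h$ and to every $k_m$. With (4) and (6), this gives $\mathsf p(t_0,\delta_0)\lesssim N^2e^{-c\log^2N}$.

Now apply Proposition 1 on successive intervals, multiplying $\delta$ by $C_*$ each time. The final value satisfies $\delta\le\delta_0e^{CL}\le N^{-1/4}$, and $\mathsf p(T,\delta)\le1/N$. By (3), (4) and Lemma 1, every measurable set $E$ satisfies
$$P_T^N(E)\le e^{N\delta}\mu_T^{\otimes N}(E)+2/N.$$
For $E=\{\mathrm dP_T^N/\mathrm d\mu_T^{\otimes N}>2e^{N\delta}\}$, this implies $P_T^N(E)\le4/N$. Using (7) on $E$, we obtain $\mathrm{KL}(P_T^N\|\mu_T^{\otimes N})\le N\delta+C$. ∎

**Corollary 1.** *Under Assumption 1, let $\epsilon_N=CN^{-1/2}e^{C\sqrt{\log N}}$. For every $t\ge0$, every measurable $g$ with $|g|\le1$, and every $k\le N$,*
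$$\mathbb E\big[(\mu_t^N(g)-\mu_t(g))^2\big]\le\epsilon_N,\qquad \mathrm{KL}\big(\operatorname{Law}(X_t^1,\dots,X_t^k)\,\|\,\mu_t^{\otimes k}\big)\le k\,\epsilon_N.$$

*Proof.* Hoeffding's lemma gives $\mu_t^{\otimes N}(e^{N\eta(g)^2/4})\le\sqrt2$, so the first bound follows from the entropy inequality. For the second, apply superadditivity of relative entropy to $\lfloor N/k\rfloor$ disjoint blocks of particles. ∎

Taking $g=h_z$, for any training or test input with $|h_z|\le1$, gives the informal theorem. The following converse uses the classical phase-transition mechanism (cf. Dawson, 1983).

**Proposition 2** (Convexity is necessary). *Let $n=d=1$ and $h=\tanh$. Let $\ell$ be smooth and not convex on $(-1,1)$. There are $\lambda$, $r$, $\epsilon>0$ and two initial laws, satisfying conditions 2–4 of Assumption 1, such that for every $N$ one of these laws gives $\sup_t|\mathbb Ef_t^N-f_t|\ge\epsilon$.*

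*Proof.* Choose $a_1<a_2$ in $(-1,1)$ with $\ell'(a_1)>\ell'(a_2)$. Let $\gamma_\theta\propto e^{\theta h-x^2/2}$. The map $\theta\mapsto\gamma_\theta(h)$ increases onto $(-1,1)$, so $\gamma_{\theta_i}(h)=a_i$ for some $\theta_1<\theta_2$.

Put $\lambda=(\ell'(a_1)-\ell'(a_2))/(\theta_2-\theta_1)$. Then $\theta=\theta_i+\ell'(a_i)/\lambda$ does not depend on $i$. For $r=\lambda(x^2/2-\theta h)$, both $\gamma_{\theta_i}$ are stationary for (1), and both are comparable to $\nu=\gamma_\theta$. The particle system is ergodic, so $\mathbb Ef_t^N$ has the same limit from both initial laws. Take $\epsilon=(a_2-a_1)/2$. ∎

## 6 CONCLUSION

For bounded neurons, a smooth convex loss and an initialization comparable to the prior, a width polynomial in the inverse accuracy tracks the mean-field Langevin dynamics at all times. This width does not depend on the landscape. Isoperimetry governs how long training takes, but it is not needed for the validity of the infinite-width description.

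**Limitations and future directions.** We have not determined whether the rate $1/N$ holds with the same uniformity. We have not optimized the dependence on $B$, and hence on $1/\lambda$, and the proof does not make it polynomial. The argument is in continuous time and uses both bounds on the initial density. It would be useful to allow an initialization confined to one well of the prior.

# Appendix

## A ADDITIONAL RELATED WORKS

### A.1 FINITE-WIDTH GUARANTEES

Chen et al. (2022) proved uniform propagation of chaos for convex energies under an LSI for the proximal Gibbs measures. Nitanda (2024) removed the LSI constant from the stationary particle error, but it still governs the transient term. Chewi et al. (2024) and Wang (2024) established LSIs that are uniform in $N$. Arnese and Lacker (2026) obtained sharp uniform rates under strong displacement convexity and weak interaction.

For noiseless training, Glasgow and Bruna (2026) replace the LSI by sufficiently fast decay of the limiting loss. Wang and Yang (2027) show that, without noise, slower decay can make the required width exponential in a power of the inverse accuracy. Theorem 2 excludes such behaviour at fixed positive temperature under Assumption 1.

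### A.2 INTERACTING PARTICLE SYSTEMS

Delarue and Tse (2021) use ergodicity of the linearized equation. Lacker and Le Flem (2022) and Monmarché et al. (2024) use an LSI along the flow. Rosenzweig and Serfaty (2024) dispense with confinement, given time-integrable bounds on derivatives of the logarithmic density. Time-uniform density bounds on a compact domain appear in Chizat et al. (2022), with constants depending on the domain and on the regularity of the drift.

Our proof borrows several ideas.

- The functional $Q$ in Appendix B is the functional $D_1+\lambda D_2$ of Suzuki et al. (2023), evaluated on $\partial_t\mu_t$.
- The measure (3) is the modulated Gibbs measure behind the method of Bresch et al. (2019); see also Rosenzweig and Serfaty (2024).
- Identity (18) is a truncated form of the weighted $L^2$ method of Davies (1987).
- Lemma 6 is a local-equilibrium estimate in the spirit of Guo et al. (1988), proved with the Donsker–Varadhan test-function inequality.
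- The resolvent estimates adapt the square functions of Stein (1970).

## B BASIC PROPERTIES OF THE SOLUTION

### B.1 PROOF OF THEOREM 1

By (2), $\mu(sg)=-\mu(\nabla\varphi\cdot\nabla g)$ for every smooth $g$.

**Step 1: time derivatives.** Let
$$Q=\mu(s\dot\varphi)=\mu(s^2)+\dot u\cdot\dot f,\qquad J=\mu(|\nabla\dot\varphi|^2).$$
Convexity gives $\dot u\cdot\dot f\ge0$. Hence
$$\mu(s^2)\le Q,\quad\max_j|\dot f_j|\le\sqrt Q,\quad\|\dot U\|_\infty\lesssim|\dot f|,\quad\mu(\dot\varphi^2)\asymp Q,\quad Q\le\sqrt{IJ}.$$
Since $\ddot\mu=\operatorname{div}(\mu s\nabla\varphi+\mu\nabla\dot\varphi)$,
$$\begin{aligned}\dot Q&=2\int\dot\varphi\,\ddot\mu-\mu(s^3)+R'''[\dot f,\dot f,\dot f]\\&=-2J+2\mu(\dot U\,\nabla\varphi\cdot\nabla\dot\varphi)+\mu(s\dot\varphi^2-s^3)+R'''[\dot f,\dot f,\dot f].\end{aligned}$$
As $s\dot\varphi^2-s^3=2s^2\dot U+s\dot U^2$, the last three terms are $O(\sqrt{QIJ}+Q^{3/2})=O(\sqrt{QIJ})$. Therefore $\dot Q\le-J+CIQ$, and
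$$\frac{\mathrm d}{\mathrm dt}(t^2Q)\le-\tfrac12t^2J+2I+CI\,t^2Q.$$
Grönwall's inequality, (5) and $tQ\le t\sqrt{IJ}$ give
$$t^2Q\lesssim1,\qquad\int_0^\infty(I+tQ+t^2J)\,\mathrm dt\lesssim1.\tag{8}$$

**Step 2: the speed of $f$ is a product of two terms.** Let $k=(1-t\Delta_\mu)^{-1}h$ and $E=\mu(|\nabla k|^2)$. Then $|k|\le1$, $tE\le1$ and $h-k=-t\Delta_\mu k$. Splitting $\dot f=\mu(ks)+\mu((h-k)(\dot\varphi-\dot U))$ gives
$$(\mathrm{Id}+\Sigma R'')\dot f=-\mu(\nabla k\,\nabla\varphi)+t\mu(\nabla k\,\nabla\dot\varphi),\qquad\Sigma=\mu((h-k)\otimes h).$$
The operator $\Sigma$ is symmetric and $0\preceq\Sigma\preceq\mathrm{Id}$. The identity
$$(\mathrm{Id}+\Sigma R'')^{-1}=\mathrm{Id}-\Sigma^{1/2}(\mathrm{Id}+\Sigma^{1/2}R''\Sigma^{1/2})^{-1}\Sigma^{1/2}R''$$
bounds the inverse by $1+B$. Thus
$$|\dot f|\lesssim\sqrt E\,\sqrt{I+t^2J}.\tag{9}$$

**Step 3: $E$ is integrable.** The quantity
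$$M(t)=\max_{k'}\mu_t\big(2h\cdot k'-|k'|^2-t|\nabla k'|^2\big)\in[0,1]$$
is attained at $k$. Consequently,
$$\dot M=-E+\mu(s|k|^2)+2\mu(s\,k\cdot(h-k))-t\mu(s|\nabla k|^2).$$
In the last two terms, replace $s$ by $\dot\varphi$ at a cost $O(|\dot f|)$. Integration by parts and (9) then yield
$$\dot M=-E+t\mu(\dot\varphi|\nabla k|^2)+O\big(\sqrt E\sqrt{I+t^2J}\big).$$
By Cauchy–Schwarz and Lemma 8(c), $t|\mu(\dot\varphi|\nabla k|^2)|\lesssim\sqrt E\sqrt{tQ+t^2J}$. Hence
$$E\le-2\dot M+C(I+tQ+t^2J).$$
By (8), $\int_0^\infty E\lesssim1$. By (9), $\int_0^\infty|\dot f|\lesssim1$.

**Step 4: density bounds.** The maximum principle for $\dot\varphi=\Delta_\mu\varphi+\dot U$ gives
$$\|\varphi_t\|_\infty\le\|\varphi_0\|_\infty+\int_0^\infty\|\dot U\|_\infty\,\mathrm dt\lesssim1.$$
Since $|U_t|\lesssim1$, the theorem follows. ∎

From now on we use $\mu_t\asymp\tilde\mu_t\asymp\nu$ and $w\asymp1$ without comment.

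### B.2 DECOMPOSITION ACROSS TIME SCALES

**Lemma 2.** *Let $g$ be a smooth, time-independent, Hilbert-valued function with $|g|\lesssim1$. For $\theta\ge1$ and $k=K_{t,\theta}g$,*
$$\int_0^\infty\theta\|\nabla k\|^2\mathrm dt\lesssim1,\qquad\|\dot k\|^2+\theta t\|\nabla\dot k\|^2\lesssim\frac\theta t\|\nabla k\|^2+|\dot f|^2\lesssim\frac1{t^2}.$$
*Moreover, $\int_0^\infty\|K_tg-K_{t,\Lambda}g\|^2\,\mathrm dt/t\lesssim\log\Lambda$ for $\Lambda\ge1$.*

*Proof.* The bounded quantity $\max_{k'}\tilde\mu_t(2g\cdot k'-|k'|^2-\theta t|\nabla k'|^2)$ has derivative $-\theta\tilde\mu_t(|\nabla k|^2)+O(|\dot f|)$. Theorem 1 gives the first claim.

Next, differentiate the identity $\tilde\mu_t((k-g)\cdot\phi+\theta t\nabla k\cdot\nabla\phi)=0$ for fixed $\phi$:
$$\tilde\mu(\dot k\cdot\phi+\theta t\nabla\dot k\cdot\nabla\phi)=-\theta\tilde\mu(\nabla k\cdot\nabla\phi)+\tilde\mu\big(\dot U[(k-g)\cdot\phi+\theta t\nabla k\cdot\nabla\phi]\big).$$
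Take $\phi=\dot k$ and use $\theta t\|\nabla k\|^2\lesssim1$ and (8). This proves the second claim.

Finally, the spectral theorem gives
$$\tilde\mu(|K_tg-K_{t,\Lambda}g|^2)\le\tilde\mu(g\cdot(K_t-K_{t,\Lambda})g)=t\int_1^\Lambda\tilde\mu(|\nabla K_{t,\theta}g|^2)\,\mathrm d\theta.$$
Integrate against $\mathrm dt/t$ and apply the first claim. ∎

We now split $h$ into fast, intermediate and slow parts. Let $m(t)$ be the first index with $t_{m(t)}\ge t$, and define
$$\Gamma_t(x,\mathrm dx')=\frac{w(x)+w(x')}{2w(x)}K_t(x,\mathrm dx'),\qquad h^{\rm f}(x)=\int(h(x)-h(x'))\,\Gamma_t(x,\mathrm dx'),$$
$$g_t=h-h^{\rm f}-k_{m(t)}.$$
The measure $\mu_t(\mathrm dx)\Gamma_t(x,\mathrm dx')$ is symmetric. Hence
$$\mu(h^{\rm f})=0,\qquad\mu(h^{\rm f}\otimes(h-f))\succeq0,\qquad|h^{\rm f}|+|g_t|\lesssim1.\tag{10}$$

To handle exponentials of $h$, let $H=(h^{\otimes j}/\sqrt{j!})_{j\ge0}$. This is a smooth Hilbert-valued function with $|H|^2\le e$. Let $y_t$ be $t\dot\varphi_t$ clipped to $[-1,1]$, and put
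$$\bar H_t=K_tH,\qquad q_t=K_t\big((H-\bar H_t)y_t\big).$$

**Lemma 3.** *We have $\int_{t_0}^T\|g_t\|^2\,\mathrm dt/t\lesssim L^2$ and $\int_0^\infty\big(\nu(|q_t|)/t+\|\nabla q_t\|^2\big)\mathrm dt\lesssim1$.*

*Proof.* Lemma 8(a), applied to $w$, gives $\|h-h^{\rm f}-K_th\|^2\lesssim tI$. Lemma 2 gives $\|K_{t,N^3}h-k_{m(t)}\|\lesssim1/N$. The first claim follows from (5) and the last part of Lemma 2 with $\Lambda=N^3$.

By Lemma 8(b), $\|\nabla q\|^2\lesssim\|y\|^2/t\lesssim tQ$. For Hilbert-valued $\phi$ with $|\phi|\le1$, Lemma 8(c) gives
$$\tilde\mu(\phi\cdot q)=t\,\tilde\mu\big(\nabla\bar H\cdot\nabla(yK_t\phi)\big)\lesssim t\|\nabla\bar H\|\big(\|\nabla y\|+\|y\|/\sqrt t\big).$$
Thus $\nu(|q|)/t\lesssim\|\nabla\bar H\|\sqrt{t^2J+tQ}$. Both bounds are integrable by (8) and Lemma 2. ∎

We collect the densities that will appear as errors. For $0<t\le T$, define
$$\mathfrak n_\tau=|\nabla\varphi_\tau|^2+\tau^2|\nabla\dot\varphi_\tau|^2+|\nabla\bar H_\tau|^2+\tau^2|\nabla\partial_\tau\bar H_\tau|^2+|\nabla q_\tau|^2,$$
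$$\mathfrak m_t=\int_t^{2T}\frac{\mathfrak n_\tau}{\sqrt{t\tau}}\,\mathrm d\tau+N\sum_{m:\,t_m\ge t}|\nabla k_m|^2,\qquad\mathfrak a_t=\mathfrak m_t+t\dot\varphi_t^2+\frac{|q_t|}t.$$
The function $\mathfrak m_t(x)$ is nonincreasing in $t$. The elementary bound $|V_t|^2\lesssim\int_t^{2t}(|V_\tau|^2+\tau^2|\dot V_\tau|^2)\,\mathrm d\tau/\tau$ shows that
$$|\nabla\varphi_t|^2+|\nabla\bar H_t|^2\lesssim\mathfrak m_t.\tag{11}$$
Fubini's theorem, (6), (8) and Lemmas 2 and 3 give $\int_0^T\nu(\mathfrak a_t)\,\mathrm dt\lesssim1$. Consequently,
$$\mathfrak B(t):=L\big(\nu(\mathfrak a_t)+|\dot f_t|\big)+\frac{\|g_t\|^2}{Lt}+\frac1{Nt}\qquad\text{satisfies}\qquad\int_{t_0}^T\mathfrak B\,\mathrm dt\lesssim L.\tag{12}$$

## C COMPUTATION OF ERROR TERMS

This appendix proves Proposition 1. The constants $c_0,c_1,C_1,C_2,C_*,\vartheta$ are chosen in this order and depend only on $B$. Then $N$ is taken large.

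By (12), $[t_0,T]$ splits into $O(L/\vartheta)$ intervals $[a,b]$ with $\int_a^b\mathfrak B\le\vartheta$. Fix one such interval and $\delta\in[\delta_0,N^{-1/4}]$.

### C.1 THE SUPERSOLUTION

Let $\alpha=C_1L\delta\le1$. For $t\in[a,b]$, define $\chi=\chi_1+\chi_2$ and $\sigma=c_1\log(1+\chi)$, where $c_1\le1$ and
$$\chi_1=\alpha\int_t^b\Big(\tau\dot\varphi_\tau^2+\frac{|q_\tau|}\tau\Big)\mathrm d\tau,\qquad\chi_2=8\alpha\int_0^{b-t}e^{\tau\Delta_\nu}\mathfrak m_{t+\tau}\,\mathrm d\tau.$$
Thus $\chi$ measures the error that a neuron has yet to collect. Both $\chi_1$ and $\chi_2$ are nonnegative, Lipschitz in $(t,x)$, nonincreasing in $t$, and zero at $t=b$. They satisfy
$$-\Delta_\nu\chi_2=8\alpha\mathfrak m-|\dot\chi_2|\quad\text{weakly},\qquad|\nabla\chi_1|^2\le8\alpha(1+\chi)\mathfrak m.\tag{13}$$
For the second bound, Cauchy–Schwarz bounds the squared gradients of the two parts of $\chi_1$ by $4\alpha\chi_1\mathfrak m$ and $2\alpha^2\mathfrak m$. Also $\nu(\chi_a)\le8C_1\vartheta\delta$. For small $\vartheta$, therefore,
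$$\mu_t(\chi_t)\le\delta/C_*\qquad(a\le t\le b).\tag{14}$$

Fix a constant $A$ with $Aw\ge1$. Let $\beta=\cos^2(\sigma\wedge\frac\pi2)$, so that $(\partial_\sigma\beta)^2=4\beta(1-\beta)$. Set
$$\Theta(w,\sigma)=\frac{(Aw)^\beta-1+e^{-\sigma}}A,\qquad\psi=\log\Theta,\qquad\hat\Theta=e^\sigma\Theta,\qquad\omega=\frac{w\Theta_w}\Theta.$$
Then $\Theta=w$ at $\sigma=0$, while $\Theta$ does not depend on $w$ when $\sigma\ge\pi/2$. Direct differentiation gives
$$\begin{gathered}\hat\Theta\asymp1,\qquad-\Theta_\sigma/\Theta\asymp1,\qquad\varphi-C\sigma\le\psi\le\varphi,\qquad\omega\asymp\beta,\\-\Theta_{ww}/\Theta\gtrsim\beta(1-\beta),\qquad|\Theta_{w\sigma}|/\Theta\lesssim\sqrt{\beta(1-\beta)},\\|1-\beta|+|1-\omega|+|1-w/\hat\Theta|\lesssim\sigma\wedge1.\end{gathered}\tag{15}$$
The supersolution is $e^S$, where
$$S_t=\kappa(t)+\sum\psi_t-c_0\Pi_t,\qquad\Pi_t=\max_{m:\,t_m\ge t}\Big|\sum\beta k_m-N\mu_0(k_m)\Big|,\qquad\kappa(t)=N\delta\Big(\frac12+C_2\int_a^t\mathfrak B\Big).$$
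We require $C_2\vartheta\le\frac12$. Then (3), (4) and (15) give
$$e^{S_t}\pi_N\le e^{N\delta-c_0\Pi_t}\mu_t^{\otimes N}.\tag{16}$$

Let $\Phi(\varrho)=\varrho^2/2$ for $\varrho\le1$ and $\Phi(\varrho)=\varrho-\frac12$ for $\varrho\ge1$. With $\varrho=Ge^{-S}$, define
$$\mathcal E(t)=\int e^S\Phi(\varrho)\,\mathrm d\pi_N,\qquad F=(\varrho\wedge1)e^{S/2},\qquad\langle X\rangle=\int XF^2\,\mathrm d\pi_N.$$
The functional $\mathcal E$ satisfies
$$\tfrac12P_t'(\varrho\ge1)\le\mathcal E(t)\le P_t'(\varrho\wedge1).\tag{17}$$
Since $\Phi'=\varrho\wedge1$ and $\Phi-\varrho\Phi'=-(\varrho\wedge1)^2/2$, integration by parts gives, for almost every $t$,
$$-\dot{\mathcal E}=\int|\nabla F|^2\,\mathrm d\pi_N+\Big\langle\frac12\dot S-\frac14|\nabla S|^2\Big\rangle.\tag{18}$$
At the grid times $t_m$, the function $S$ can only jump upwards, which decreases $\mathcal E$. It remains to bound the right side of (18) from below.

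### C.2 TYPICAL CONFIGURATIONS

Put $\varepsilon=\delta+\sqrt\delta\,\|g_t\|$ and $\gamma=\omega s(h-f)$. Let $\mathcal T$ be the set of configurations on which $\Pi_t\le2N\delta/c_0$ and
$$\begin{gathered}|\xi|^2+|\eta(h^{\rm f}\otimes(h-f))|^2+\mu^N(\sigma\wedge1)\le C\delta,\qquad\frac1n\sum_j\xi_j^2|\dot f_j|\le C\delta|\dot f|,\\|\eta(g_t)|\le C\varepsilon,\qquad|\eta(\gamma)|^2\le C\delta\,(\mu+\mu^N)(|\gamma|^2).\end{gathered}\tag{19}$$
By Lemma 9 and (14), the conditions (19) fail with $\mu_t^{\otimes N}$-probability $O(e^{-4N\delta})$. For the second condition, apply that lemma to $(|\dot f_j|^{1/2}h_j)_j$. Since $F^2\le e^S$, (16) and Cauchy–Schwarz give
$$\langle\mathbf 1_{\mathcal T^c}|X|\rangle\lesssim e^{-N\delta}\|X\|_{L^2(\mu_t^{\otimes N})}.\tag{20}$$
We collect such errors in $\mathcal R(t)=Ne^{-N\delta}(1/t+I(t))$. Its integral over $[t_0,T]$ is $O(N^2e^{-N\delta})$.

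### C.3 ONE PARTICLE AT A TIME

Let $f^{(i)}=f^N-(h(x_i)-f)/N$ and $\zeta_i=R'(f^{(i)})-u$. Neither depends on $x_i$, and $|\zeta_i-\zeta|\lesssim1/N$. Define
$$v_i=NR(f^N)-NR(f^{(i)})-u\cdot(h(x_i)-f)=\zeta_i\cdot(h(x_i)-f)+O(1/N).\tag{21}$$
Then $|v_i|\lesssim1$. When the other particles are fixed, $\pi_N$ is proportional to $e^{-v_i}\tilde\mu_t(\mathrm dx_i)$. We call this one-particle space the *$i$-th fibre*. Set
$$Z_i=F\,\hat\Theta(x_i)^{-1/2},\qquad\mathcal D=\sum_i\int|\nabla_iZ_i|^2\,\mathrm d\pi_N,\qquad\mathcal G=\mathcal D+\Big\langle\sum|\dot\sigma|\Big\rangle,$$
and define the interaction error
$$\mathcal C=\sum_i\omega(x_i)\big[\dot U(x_i)-(e^{v_i}-1)s(x_i)\big].$$

**Lemma 4.** *If $c_0$ is small, then, with constants independent of $c_1,C_1,C_2$,*
$$-\dot{\mathcal E}\ge c\,\mathcal G+\tfrac12\langle\dot\kappa+\mathcal C\rangle-C\Big\langle\sum\big(|\nabla\sigma|^2+\delta\beta\mathfrak m\big)\Big\rangle-C\mathcal R.$$

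*Proof.* Work on the $i$-th fibre and let $V=e^{v_i}\omega\nabla\varphi$. Completing the square and integrating by parts gives
$$\int\Big(|\nabla F|^2+F^2\Big[\frac{\dot\psi}2-\frac{|\nabla\psi|^2}4\Big]\Big)\mathrm d\pi_N=\int\Big(\Big|\nabla F-\frac{FV}2\Big|^2+F^2\Big[\frac{\dot\Theta-\operatorname{div}_{\pi_N}(\Theta V)}{2\Theta}-\frac{|V-\nabla\psi|^2}4\Big]\Big)\mathrm d\pi_N.$$
The factor $e^{v_i}$ in $V$ cancels the fibre density:
$$\operatorname{div}_{\pi_N}(\Theta V)=e^{v_i}\operatorname{div}_{\tilde\mu}(\Theta_w\nabla w).$$
This is why no derivative of $h$ appears. By (2), (15) and $\dot\sigma\le0$,
$$\begin{aligned}\frac{\dot\Theta-\operatorname{div}_{\pi_N}(\Theta V)}\Theta&=\omega[\dot U-(e^{v_i}-1)s]+\frac{\Theta_\sigma\dot\sigma}\Theta-e^{v_i}\frac{\Theta_{ww}|\nabla w|^2+\Theta_{w\sigma}\nabla\sigma\cdot\nabla w}\Theta\\&\ge\omega[\dot U-(e^{v_i}-1)s]+c|\dot\sigma|+c\beta(1-\beta)|\nabla\varphi|^2-C|\nabla\sigma|^2.\end{aligned}\tag{22}$$
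Moreover,
$$|V-\nabla\psi|^2\lesssim v_i^2\beta|\nabla\varphi|^2+|\nabla\sigma|^2,\qquad|\nabla Z_i|^2\lesssim\Big|\nabla F-\frac{FV}2\Big|^2+F^2\big(|V-\nabla\psi|^2+|\nabla\sigma|^2\big).$$
The event $\{|\zeta_i|^2>C\delta\}$ does not involve $x_i$ and has $\mu_t^{\otimes N}$-probability $O(e^{-4N\delta})$. Hence (11), (16) and (21) give
$$\langle v_i^2(\beta|\nabla\varphi|^2)(x_i)\rangle\lesssim\delta\langle(\beta\mathfrak m)(x_i)\rangle+e^{-3N\delta}I.$$

It remains to include $\Pi$ in (18). Almost everywhere, $|\dot\Pi|\le\sum|\dot\sigma|$. For small $c_0$, this term is absorbed by (22). Also,
$$|\nabla_i\Pi|\le\beta\sqrt{\mathfrak m/N}+2\sqrt{\beta(1-\beta)}\,|\nabla\sigma|,\qquad|\nabla\psi|\lesssim\beta|\nabla\varphi|+|\nabla\sigma|.$$
By Young's inequality, (11) and $N^{-1/2}\le\delta$, the quantity $|\nabla\psi||\nabla_i\Pi|+|\nabla_i\Pi|^2$ is at most a small multiple of $\beta(1-\beta)|\nabla\varphi|^2$ plus $C(|\nabla\sigma|^2+\delta\beta\mathfrak m)$. The first part is absorbed by (22). Summing over $i$ finishes the proof. ∎

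### C.4 A HARDY INEQUALITY

**Lemma 5.** *We have $\langle\sum|\nabla\sigma|^2\rangle\le Cc_1\mathcal G$ and $\alpha\langle\sum\beta\mathfrak a\rangle\le C(c_1)\,\mathcal G$. The first constant is independent of $c_1$, and both are independent of $C_1$.*

*Proof.* On the $i$-th fibre, test the equation in (13) against $Z^2/(1+\chi)$, where $Z=Z_i$:
$$\nu\Big(Z^2\Big[\frac{8\alpha\mathfrak m}{1+\chi}+\frac{|\nabla\chi_2|^2}{(1+\chi)^2}\Big]\Big)=\nu\Big(\frac{Z^2|\dot\chi_2|}{1+\chi}+\frac{2Z\nabla Z\cdot\nabla\chi_2}{1+\chi}-\frac{Z^2\nabla\chi_1\cdot\nabla\chi_2}{(1+\chi)^2}\Big).$$
By (13), the last term contributes at most half of the left side. The middle integrand is at most $4|\nabla Z|^2+\frac14Z^2|\nabla\chi_2|^2/(1+\chi)^2$.

Absorb these terms, and use (13) again to bound $|\nabla\chi_1|^2$. Recall that $|\dot\chi_1|=\alpha(\mathfrak a-\mathfrak m)$ and $|\dot\chi|/(1+\chi)=|\dot\sigma|/c_1$. Since $e^{-v_i}\tilde\mu\asymp\nu$ and $Z\asymp F$, integrating over the fibres gives
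$$\Big\langle\sum\Big(\frac{\alpha\mathfrak a}{1+\chi}+\frac{|\nabla\chi|^2}{(1+\chi)^2}\Big)\Big\rangle\lesssim\frac{\mathcal G}{c_1}.$$
Multiplication by $c_1^2$ gives the first claim. The second follows because $1+\chi\le e^{\pi/(2c_1)}$ wherever $\beta\ne0$. ∎

Fix $c_1$ so small that the term $|\nabla\sigma|^2$ in Lemma 4 is absorbed. Since $\alpha=C_1L\delta$, we obtain
$$-\dot{\mathcal E}\ge c\,\mathcal G+\tfrac12\langle\dot\kappa+\mathcal C\rangle-C\delta\Big\langle\sum\beta\mathfrak a\Big\rangle-C\mathcal R,\qquad L\delta\Big\langle\sum\beta\mathfrak a\Big\rangle\lesssim\frac{\mathcal G}{C_1}.\tag{23}$$
Here and in the next two lemmas, the constants do not depend on $C_1$ or $C_2$.

### C.5 LOCAL EQUILIBRIUM

Let $\zeta^\flat$ be the projection of $\zeta$ onto the ball of radius $C_3\delta$ about the origin, and let $\zeta^\sharp=\zeta-\zeta^\flat$.

**Lemma 6.** *For a suitable $C_3=C_3(B)$,*
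$$N\langle\mathbf 1_{\mathcal T}|\zeta^\sharp|^2\rangle\lesssim t\mathcal D+\big(N\delta\|g_t\|^2+N^{-1}\big)\langle1\rangle+t\mathcal R.$$

*Proof.* Let $\mathcal A$ be the jump generator that moves particle $i$ to $\mathrm dx'$ at rate $e^{v_i}(w/\hat\Theta)(x_i)\,\Gamma_t(x_i,\mathrm dx')$. Each particle has total rate $O(1)$. The generator is reversible for $\hat\pi=\prod_i\hat\Theta(x_i)\,\pi_N$.

Put $Z=F\prod_i\hat\Theta(x_i)^{-1/2}$. For any positive function $W$, the inequality $(Z^2/W-Z'^2/W')(W-W')\le(Z-Z')^2$, where primes denote values after a jump, and Lemma 8(a) give
$$\langle-\mathcal AW/W\rangle\le-\int Z\,\mathcal AZ\,\mathrm d\hat\pi\lesssim t\mathcal D.\tag{24}$$

On $\mathcal T$, the bound on $\Pi$, together with (6), (15) and (19), gives $\eta(k_{m(t)})=O(\delta)$. Hence $\mu^N(h^{\rm f})=\xi+O(\varepsilon)$. Also $e^{v_i}=1+\zeta\cdot(h(x_i)-f)+O(\delta)$. Therefore
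$$-\mathcal Af^N=\frac1N\sum_ie^{v_i}\frac w{\hat\Theta}(x_i)\,h^{\rm f}(x_i)=\xi+\mu(h^{\rm f}\otimes(h-f))\zeta+O(\varepsilon).$$
By (4) and (10),
$$-\zeta\cdot\mathcal Af^N\ge D-C\varepsilon\sqrt D.$$
A jump from $x_i$ to $x'$ changes $ND$ by $\zeta\cdot(h(x')-h(x_i))+O(1/N)$. Note that $N\varepsilon^2\ge\log^2N$. For a small constant $\theta$, it follows that on $\mathcal T$
$$-e^{-\theta ND}\mathcal Ae^{\theta ND}\ge\theta\big(ND-CN\varepsilon\sqrt D-C-C\theta ND\big)\ge\theta N\big(\tfrac12D-C_4\varepsilon^2\big).$$

Take $D_0=4C_4\varepsilon^2$ and $W=1+e^{\theta N(D-D_0)}$. On $\mathcal T$, the function $-\mathcal AW/W$ is at least

- $\theta ND/8$, if $D\ge D_0$;
- $0$, if $D_0/2\le D<D_0$;
- $-\theta ND_0e^{-\theta ND_0/2}\ge-1/N$, if $D<D_0/2$.

Off $\mathcal T$ it is $O(N)$. Thus (20) and (24) give
$$N\langle\mathbf 1_{\mathcal T}\mathbf 1_{D\ge D_0}D\rangle\lesssim t\mathcal D+N^{-1}\langle1\rangle+t\mathcal R.$$
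Set $C_3=\sqrt{8BC_4}$. If $D\ge D_0$, use $|\zeta^\sharp|^2\le2BD$. If $D<D_0$, then $|\zeta|\le C_3\varepsilon$, so $|\zeta^\sharp|\le C_3\sqrt\delta\,\|g_t\|$. ∎

### C.6 THE INTERACTION ERROR

**Lemma 7.** *We have*
$$|\langle\mathcal C\rangle|\lesssim\big(\delta+L^{-1}\big)\mathcal G+L\delta\Big\langle\sum\beta\mathfrak a\Big\rangle+N\delta\,\mathfrak B\,\langle1\rangle+\mathcal R.$$

*Proof.* Let $\zeta_i^\flat$ be the projection of $\zeta_i$ onto the same ball, and let $p_i=1-e^{-\zeta_i^\flat\cdot(h(x_i)-f)}$. By (21),
$$e^{v_i}-1=e^{v_i}p_i+\zeta^\sharp\cdot(h(x_i)-f)+O(|\zeta^\sharp|^2+1/N).$$
Accordingly $\mathcal C=\mathcal C^\sharp-\mathcal C^\flat$, where $\mathcal C^\flat=\sum_ie^{v_i}p_i(\omega s)(x_i)$ and
$$\mathcal C^\sharp=\sum\omega\dot U-N\zeta^\sharp\cdot\mu^N(\gamma)+O\big((N|\zeta^\sharp|^2+1)\,\mu^N(\beta|s|)\big).$$

**The term $\mathcal C^\sharp$.** On $\mathcal T$, (14), (15) and (19) give
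$$\sum\omega\dot U=N\dot u\cdot\xi+O(N\delta|\dot f|),\qquad\dot u\cdot\xi=\dot f\cdot\zeta^\sharp+O(\delta|\dot f|),\qquad\mu(\gamma)=\dot f+O(\sqrt\delta\,\|s\|).$$
The middle estimate uses $\dot u=R''(f)\dot f$, the Taylor bound $|\zeta-R''(f)\xi|_j\lesssim\xi_j^2$ in each coordinate, and $|\zeta^\flat|\lesssim\delta$.

Put $M^2=\mu(s^2)+\mu^N(\beta s^2)$. On $\mathcal T$ we have $|\eta(\gamma)|\lesssim\sqrt\delta M$ and $|\zeta^\sharp|\lesssim\sqrt\delta$. The terms $N\dot f\cdot\zeta^\sharp$ cancel, leaving
$$|\mathcal C^\sharp|\lesssim N\delta|\dot f|+\big(N\sqrt\delta\,|\zeta^\sharp|+1\big)M\lesssim N\delta|\dot f|+\frac{N|\zeta^\sharp|^2}{Lt}+NL\delta\,tM^2+\frac1{N\delta t}.$$
Here $tM^2\lesssim\nu(\mathfrak a)+\mu^N(\beta\mathfrak a)$, because $s^2\lesssim\dot\varphi^2+Q$ and $Q\asymp\mu(\dot\varphi^2)$. Also $1/(N\delta)\le\delta$. Lemma 6 and the definition of $\mathfrak B$ give the required bound on $\mathcal T$.

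Off $\mathcal T$, use (20). By (8), the $L^2(\mu_t^{\otimes N})$ norm of $\mathcal C^\sharp$ is $O(N/t)$.

**The term $\mathcal C^\flat$.** Expanding the exponential gives $p_i=\Xi_i\cdot H(x_i)$, where $\Xi_i$ does not depend on $x_i$ and $|\Xi_i|\lesssim\delta$. With $Y=F\sqrt\omega$, the contribution of the $i$-th fibre is $\Xi_i\cdot\tilde\mu(Y^2Hs)$. We claim that
$$|\tilde\mu(Y^2Hs)|\lesssim\tilde\mu\big(|\nabla Y|^2+Y^2(\mathfrak a+|\dot f|)\big).\tag{25}$$

Split $H=\bar H+(H-\bar H)$. By (2),
$$\tilde\mu(Y^2\bar Hs)=-\tilde\mu\big(\nabla(Y^2\bar H/w)\,\nabla w\big),$$
which satisfies the claimed bound by (11).

For the other part, write $s=y/t+O(t\dot\varphi^2+|\dot f|)$. The remainder is acceptable in (25). Put $\phi=(H-\bar H)y$, so that $K_t\phi=q$. Then
$$\tilde\mu(Y^2\phi)=\tilde\mu(Y^2q)+\iint\phi(x)\big(Y(x)^2-Y(x')^2\big)K_t(x,\mathrm dx')\,\tilde\mu(\mathrm dx).$$
Since $|\phi|\lesssim|y|\le1$, the integrand is $O\big(y(x)^2Y(x)^2+(Y(x)-Y(x'))^2\big)$. Divide by $t$, and use $y^2/t\le t\dot\varphi^2$ and Lemma 8(a). This proves (25).

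Finally,
$$Y=Z_i\cos(\sigma\wedge\tfrac\pi2)\,\big(e^\sigma(Aw)^\beta/A\big)^{1/2}.$$
Hence $Y^2\lesssim\beta F^2$ and $|\nabla Y|^2\lesssim|\nabla Z_i|^2+F^2(|\nabla\sigma|^2+\beta\mathfrak m)$. Sum (25) over the fibres and use Lemma 5:
$$|\langle\mathcal C^\flat\rangle|\lesssim\delta\mathcal G+\delta\Big\langle\sum\beta\mathfrak a\Big\rangle+N\delta|\dot f|\langle1\rangle.\qquad∎$$

### C.7 PROOF OF PROPOSITION 1

By (23) and Lemma 7,
$$-\dot{\mathcal E}\ge\Big(c-C\delta-\frac CL-\frac C{C_1}\Big)\mathcal G+\Big(\frac{C_2}2-C\Big)N\delta\,\mathfrak B\,\langle1\rangle-C\mathcal R.$$
Choose $C_1$ and $C_2$ large. For large $N$, the first two terms are nonnegative, so
$$\mathcal E(b)\le\mathcal E(a)+CN^2e^{-N\delta}.$$
At time $b$ we have $\sigma=0$, so $S_b\le N\delta+\sum\varphi_b-c_0\Pi_b^0$. By (17), $\mathsf p(b,\delta)\le2\mathcal E(b)$.

At time $a$, (15) gives a constant $C_5=C_5(B)$ such that
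$$S_a\ge\frac{N\delta}2+\sum\varphi_a-c_0\Pi_a^0-C_5\sum\log(1+\chi_a).$$
Set $C_*=4+6C_5$ and $\delta'=\delta/C_*$. Then choose $\vartheta$ to meet the two requirements in Appendix C.1.

By (14) and Markov's inequality, the event $\{\sum\log(1+\chi_a)>3N\delta'\}$ has $\mu_a^{\otimes N}$-probability at most $e^{-2N\delta'}$. Outside the event defining $\mathsf p(a,\delta')$, we have $P_a'\le e^{N\delta'}\mu_a^{\otimes N}$ by (3). Therefore, except on a set of $P_a'$-probability at most $\mathsf p(a,\delta')+e^{-N\delta'}$,
$$\log\varrho_a\le N\delta'-\frac{N\delta}2+3C_5N\delta'=-N\delta'.$$
By (17), $\mathcal E(a)\le\mathsf p(a,\delta')+2e^{-N\delta'}$. Combining these bounds proves the proposition. ∎

## D AUXILIARY LEMMAS

**Lemma 8.** *Let $m$ be a finite measure with smooth positive density on a torus. Let $\tau>0$, and let $K=(1-\tau\Delta_m)^{-1}$, which is an $m$-symmetric Markov operator. For scalar $Z\in H^1$ and bounded Hilbert-valued $g$:*

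*(a)* $\iint(Z(x)-Z(x'))^2K(x,\mathrm dx')\,m(\mathrm dx)\le2\tau\,m(|\nabla Z|^2)$.

*(b)* $\tau\,m(|\nabla Kg|^2)\le m(|g|^2)$.

*(c) If $|g|\le1$, then $m(Z^2|\nabla Kg|^2)\le4m(|\nabla Z|^2)+4m(Z^2)/\tau$.*

*Proof.* The left side of (a) equals $2m(Z(1-K)Z)$, so (a) and (b) follow from the spectral theorem. For (c), let $k=Kg$ and $X^2=m(Z^2|\nabla k|^2)$. Test $k-\tau\Delta_mk=g$ against $Z^2k$. Since $|k|\le1$, this gives $X^2\le2m(Z^2)/\tau+2X\,m(|\nabla Z|^2)^{1/2}$. Young's inequality finishes the proof. ∎

**Lemma 9.** *Let $x_1,\dots,x_N$ be independent with law $\mu$, let $g$ be Hilbert-valued, and let $1/N\le\delta\le1$. Each of the following holds with probability at least $1-Ce^{-4N\delta}$, with absolute constants:*

*(a)* $|\eta(g)|\lesssim\sqrt\delta\,\|g\|_{L^2(\mu)}+\delta\|g\|_\infty$.

*(b)* $|\eta(g)|^2\lesssim\delta\,(\mu+\mu^N)(|g|^2)$.

*Proof.* Part (a) is Bernstein's inequality in Hilbert space (Pinelis, 1994). For (b), let $E=\{|g|>\|g\|_{L^2(\mu)}/\sqrt\delta\}$, so that $\mu(E)\le\delta$. Apply (a) to $g\mathbf 1_{E^c}$ and to $\mathbf 1_E$. The latter gives $\mu^N(E)\lesssim\delta$. Cauchy–Schwarz then bounds $(\mu+\mu^N)(|g|\mathbf 1_E)$. ∎

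**Lemma 10.** *It suffices to prove Theorems 1 and 2 on flat tori with a smooth initial density.*

*Proof.* The diffusion generated by $\Delta_\nu$ on $\mathbb R^d$ has a finite reversible measure and does not explode. The interaction drift is bounded, and it is Lipschitz in the predictions. Girsanov's theorem and Picard iteration therefore give existence and uniqueness in law for both dynamics.

For large $M$, identify opposite faces of $[-2M,2M]^d$. Choose smooth periodic $r^M$ and $h^M$ that agree with $r$ and $h$ on the ball of radius $M$. They can be chosen so that $|h_j^M|\le1$, the gradients $\nabla h^M$ are uniformly bounded, and $e^{-r^M/\lambda}$ has vanishing mass outside that ball. Choose smooth $\mu_0^M\to\mu_0$ in total variation, with density between $e^{-2B}$ and $e^{2B}$ relative to the new prior.

Fix $N$ and $T$. By Girsanov's theorem, the probability that a particle leaves the ball before time $T$ tends to zero, for both dynamics. Pinsker's inequality for the stopped processes gives
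$$\|\mu_t^M-\mu_t\|_{\rm TV}^2\le o(1)+C'\int_0^t\|\mu_\tau^M-\mu_\tau\|_{\rm TV}^2\,\mathrm d\tau\qquad(t\le T),$$
where $C'$ may depend on the data but not on $M$. Hence $\mu_t^M\to\mu_t$ in total variation. The particle laws converge as well, since their coefficients coincide until a particle leaves the ball.

The density bounds pass to the limit. The total variation of the path $f$ and the relative entropy are lower semicontinuous. The constants obtained on the tori depend only on $B$, so both theorems follow on $\mathbb R^d$. ∎
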